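# Net-Trim at Any Depth: Exact Learning of Sparse ReLU Neurons from Arbitrary Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Net-Trim prunes a ReLU network by searching for sparse weights that reproduce the responses of each neuron. Its recovery guarantees require well-conditioned layer inputs, which hidden layers need not provide. We remove this requirement. Consider any $N$ features and any neuron with $s$ links whose weights carry a small random relative perturbation. We give a polynomial-time screening step after which Net-Trim recovers the neuron exactly, provided that its positive responses identify it among moderately sparse vectors. Suppose the features are in general position and the neuron fires on a constant fraction of the samples. Then $s^3N^{o(1)}$ samples suffice, with no assumption on tails or activation margins, and the conditioning may be exponentially bad. If a constant fraction of the responses are of their natural size, $sN^{o(1)}$ samples suffice. The main difficulty is that the unknown weights decide which linear measurements are observed. We overcome it by keeping nearly all firing samples in a way that reveals little about any one weight. For generic wide networks the identifiability condition follows from co-firing probabilities, at every depth.

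## 1. Introduction

Layer-wise pruning reduces a question about a deep network to questions about single neurons. The training data are passed through the network, and each neuron is replaced by a sparser one with the same responses. Aghasi, Abdi, Nguyen and Romberg [1] observed that for the rectified linear unit (ReLU) this requirement is convex. A positive response gives a linear equation in the weights, and a zero response gives an inequality. Their method, Net-Trim, minimizes the $\ell_1$ norm under these constraints.

They proved that a neuron with $s$ links is recovered from $O(s\log N)$ samples when its $N$ inputs are independent Gaussians, and they left the later layers open. There the inputs are produced by the network. They may be nearly collinear, mostly zero, or of very different sizes.

The $\ell_1$ program alone cannot handle such inputs. Take independent standard Gaussian features, except that $x_3=0.7(x_1+x_2)+\epsilon g$ for a further Gaussian $g$. Let the neuron have positive weights on $x_1$ and $x_2$ only. Moving weight to $x_3$ lowers the $\ell_1$ norm. With at most $N-3$ samples, the other features cancel the resulting error at a cost that vanishes with $\epsilon$. For small $\epsilon$, Net-Trim therefore fails, although a few firing samples determine the neuron.

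We show that a polynomial-time screening of the links repairs this failure for arbitrary features. The support of the neuron is also arbitrary. The only randomness assumed is a small perturbation of its nonzero weights, as in smoothed analysis [19].

### 1.1 Previous Work

Aghasi, Abdi and Romberg [2] extend the guarantee of [1] to subgaussian features, and hence to hidden layers. Their constant grows with the inverse of the smallest eigenvalue of the feature covariance on the firing region. Sparse ReLU regression [6] and sparse truncated regression [8] have been analyzed for Gaussian designs. ReLU regression under much more general distributions is treated in [10], with a number of samples polynomial in $N$. We know of no earlier polynomial-time guarantee of exact recovery from $o(N)$ rectified samples with arbitrary features and unbounded $s$.

Even for linear measurements, sparse approximation is hard in the worst case [13], and there is conditional evidence that the condition number cannot be avoided [16]. Structured ill-conditioning is handled in [15]. The closest result for arbitrary designs is that of Chandrasekaran, Meka and Stavropoulos [5]. For linear measurements and a random support, they obtain prediction error $\epsilon$ from $\mathrm{poly}(s,\log N,1/\epsilon)$ samples. They do not address exact recovery or rectification.

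Our algorithms use several known ideas:

- The adaptive metric is a regularized Forster transform [12], of the form used in sparse Bayesian learning [20].
- The multiplicative updates descend from Clarkson's algorithm [7], Winnow [17] and online set cover [3].
- Greedy steps are randomized by the exponential mechanism [18] and counted as in [9].
- Adaptivity is controlled in the spirit of [11], through the quantity behind maximal leakage [14].

### 1.2 Summary of the Technical Contributions

Let $X\in\mathbb R^{N\times P}$ hold $N$ features on $P$ samples, and let $\Omega$ be the set of samples on which the neuron fires. In this summary the perturbation size and the failure probability are constants, and $P$ and the precision of the data are polynomial in $N$.

Theorem 1 holds for every $X$. It finds a set $J$ of links that contains the true support and satisfies
$$\operatorname{rank}X_{J,\Omega}\le (sP)^{3/4}N^{o(1)}.$$
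This gives a vector with that many nonzero weights which reproduces every positive response. If the neuron is identifiable at this sparsity, Net-Trim restricted to $J$ returns it exactly. The bound is $o(P)$ once $P\ge s^3N^{o(1)}$.

Theorem 2 lowers the sample size to $sN^{o(1)}$ when the scale of the responses is known. This matches the Gaussian result of [1] up to the factor $N^{o(1)}$. Corollary 2 applies both theorems to hidden layers.

The obstacle, already visible in the proof in [1], is that $\Omega$ depends on the weights. Given the other weights, $\Omega$ can locate one weight to precision $1/P$, which uses up the randomness that screening needs. We replace $\Omega$ by a random subset that reveals much less. For arbitrary features this requires learning a separate threshold for each sample, and the learning must itself reveal little.

### 1.3 Notations and Organization of the Paper

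Section 2 sets up the model. Section 3 describes the algorithms, Section 4 states their guarantees, and Section 5 discusses limitations. The proofs are in Section 6.

We write $X_{J,\Omega}$ for the submatrix with rows $J$ and columns $\Omega$, and a colon selects all indices. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Running times count real arithmetic operations, elementary functions and random draws at unit cost.

## 2. Feed Forward Network Model

The layer outcomes of the network are $Y^{(\ell)}=\max(W_\ell^\top Y^{(\ell-1)},0)$. Fix a neuron of layer $\ell$, with weight vector $w^*$ and features $X=Y^{(\ell-1)}=[x_{i,p}]\in\mathbb R^{N\times P}$. Put
$$z=X^\top w^*,\qquad y=\max(z,0),\qquad \Omega=\{p:y_p>0\}.$$
We observe $X$ and $y$.

**Definition 1.** Let $w^0$ be any vector with support $S$ of size $s\ge1$, and let $0<\rho\le1$. The neuron is *$\rho$-perturbed* if $w^*$ is supported on $S$ and $w^*_k=\xi_kw^0_k$ for $k\in S$. The $\xi_k$ are uniform on $[1-\rho,1]$ and are independent of each other and of $X$.

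The vector $w^0$ may depend on $X$. The contribution of link $k$ to sample $p$, and the natural size of $z_p$, are
$$g_{k,p}=|w^0_kx_{k,p}|,\qquad \nu_p=\Big(\sum_{k\in S}g_{k,p}^2\Big)^{1/2}.$$

**Definition 2.** The neuron is *$K$-identifiable* on a set of samples $\Omega'$ if no row of $X_{:,\Omega'}$ with index in $S$ lies in the span of at most $K$ other rows.

This condition is purely algebraic. If it fails, another vector with fewer than $s+K$ nonzero entries takes the same values on $\Omega'$.

We also need a precision parameter. Let $b$ be a positive integer such that
$$|w^0_k|\ (k\in S)\text{ and all nonzero singular values of submatrices of }X\text{ lie in }[2^{-b},2^b].\tag{1}$$
For integer data of $b_0$ bits one may take $b=O(N(b_0+\log NP))$, since the squared nonzero singular values of an integer matrix have an integer product. Set $n=\max(N,P,b,16)$ and
$$\lambda=7\log n,\qquad \zeta=e^{\sqrt{\log n\log\log n}},\qquad \Phi=\zeta^4,\qquad B=1+\frac{7\log n}{\log\Phi}.$$
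The symbol $\Psi$ stands for $\zeta^C$, where the absolute constant $C$ may change from line to line. Thus $\Psi=n^{o(1)}$, and $(\log n)^{O(B)}\le\Psi$. The algorithms know $s,\rho,b$ and a failure probability $\delta\in(0,1)$.

## 3. Screening the Links

The procedure chooses thresholds, uses them to choose samples $\Omega'\subseteq\Omega$, and screens the links on those samples. We describe these parts in reverse order.

### 3.1 Screening on a Fixed Set of Samples

Let $a_i$ be the $i$-th row of $X_{:,\Omega'}$, written as a column, and let $\tilde y=\sum_kw_k^*a_k$. When $\Omega'\subseteq\Omega$, the vector $\tilde y=y_{\Omega'}$ is observed. For weights $\gamma_i>0$ define
$$Q=\Big(I+\sum_i\gamma_ia_ia_i^\top\Big)^{-1},\qquad \langle u,u'\rangle_Q=u^\top Qu',\qquad \tau_i=\gamma_i\|a_i\|_Q^2<1.$$
Call link $i$ *live* if $\|a_i\|_Q>8^{-b}n^{-3}$.

**Algorithm 1 (link screening).** Start with $q_i=1/n$, $\gamma_i=4^{-b}/n$ and $\sigma=4^b$. Repeat the following *phase*.

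1. While some live $i$ has $\tau_i<q_i$, double $\gamma_i$.
2. Draw a *jump* $d\in\{1,2,\dots\}$ with probability $2^{-d}$ and set $\sigma\leftarrow2^{-d}\sigma$. If $\sigma<4^{-b}n^{-2}$, return $J=\{i:\|a_i\|_Q\le2^{1-b}/n\}$.
3. Set $V=\{0\}$ and repeat the following until "stop" is drawn.
   - For each $a_j\notin V$, let $u_j$ be its component $Q$-orthogonal to $V$, scaled to unit $Q$-norm.
   - Draw one option with probability proportional to its weight. "Stop" has weight $e^{2\lambda}$, and $(j,\pm)$ has weight $\exp(\pm\langle\tilde y,u_j\rangle_Q/\sigma)$.
   - If $(j,\pm)$ is drawn, replace $V$ by the span of $V$ and $a_j$.
4. For each live $i$, put $v_i=\|\Pi_Va_i\|_Q^2/\|a_i\|_Q^2$ and multiply $q_i$ by $1+\Phi v_i$. Here $\Pi_V$ is the $Q$-orthogonal projection onto $V$.

The cost of a run can be charged to the true links.

**Proposition 1.** *Fix $\Omega'$ and let $\xi\in[0,1]^S$ be arbitrary. Algorithm 1 takes $\mathrm{poly}(n)$ time. There are functions $Z_k\in[0,n]$, $k\in S$, of $\xi$ and of the run, with the following properties.*

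*(a) For each $\xi$, outside an event of probability $n^{-2}$, the inequality $\sum_kZ_k<n$ implies*
$$S\subseteq J\quad\text{and}\quad\operatorname{rank}X_{J,\Omega'}\le3+16\Phi\sum_kZ_k.$$

*(b) For each $k$ and all values of the other coordinates of $\xi$, $\ \int_0^1\mathbb E[Z_k\mid\xi]\,d\xi_k\le\Psi$.*

### 3.2 Choosing the Samples

Proposition 1 gives nothing for $\Omega'=\Omega$. As $\xi_k$ varies, $\Omega$ can take $P+1$ values, and summing (b) over them gives a bound larger than $P$. We therefore make the boundary of the sample set gradual. Let
$$\phi(t)=\begin{cases}0&t\le1/2,\\ \cos^2(\pi t)&1/2<t<1,\\ 1&t\ge1.\end{cases}$$
Given thresholds $T_p\ge0$,
$$\text{put each }p\text{ in }\Omega'\text{ independently with probability }\phi(y_p/T_p).\tag{2}$$
Then $\Omega'\subseteq\Omega$, and $\Omega'$ contains every firing sample with $y_p\ge T_p$.

### 3.3 Learning the Thresholds

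A threshold far above $y_p$ loses the sample. A threshold far below $\nu_p$ makes the boundary sharp again. The sizes $\nu_p$ depend on the unknown support and may differ exponentially between samples. The response $y_p$ cannot stand in for $\nu_p$, because it is too small on exactly the samples that must be removed.

We learn suitable scales from a list of guesses. An *item* is a pair $e=(i,j)$ with $1\le i\le N$ and $j$ an integer in $[-b,b]$. It guesses that link $i$ has weight about $2^j$. Its size on sample $p$ is $m_{e,p}=2^j|x_{i,p}|$. For $p\in\Omega$, let $\hat y_p$ be $y_p$ rounded down to a power of two. With a small absolute constant $c_0$, put
$$\eta=\Big(\frac s{\rho\delta}\Big)^{3/4}P^{-1/4},\qquad f=\frac{\eta}{1+\Phi sB},\qquad P_0=\Big\lceil\frac{12\log n}f\Big\rceil,\qquad\theta=\frac{c_0\rho\delta}{P_0\log n}.$$

**Algorithm 2 (threshold learning).**

1. Draw $P_0$ *pilot* samples uniformly with replacement. Discard every item $e$ for which the sum of $\min(1,\theta m_{e,p}/\hat y_p)$ over the firing pilot samples exceeds 1.
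2. Give each surviving item the weight $c_e=1/(3n^2)$. From now on, in terms of the current weights, let
$$r_p=\inf\Big\{r>0:\sum_ec_e\min(1,m_{e,p}/r)\le1\Big\},\qquad h_{e,p}=\min(1,m_{e,p}/r_p).$$
3. Repeat $n^4$ times: draw $p$ uniformly, and with probability $\pi_p=\min\{1,\exp(y_p/r_p-\lambda)\}$ make a *promotion*, which multiplies every $c_e$ by $\Phi^{h_{e,p}}$.
4. Return $T_p=\theta r_p$.

Step 1 removes guesses that are often too large. Step 3 raises the scales until they dominate all responses. The scales never decrease during Step 3, and this limits what they reveal about the weights.

## 4. Convex Analysis and Model Learning

After screening, we solve the Net-Trim program on the remaining links:
$$\min_{\operatorname{supp}w\subseteq J}\|w\|_1\quad\text{s.t.}\quad X_{:,\Omega}^\top w=y_\Omega,\qquad X_{:,\Omega^c}^\top w\le0.\tag{3}$$

**Proposition 2.** *Suppose $S\subseteq J$ and $\operatorname{rank}X_{J,\Omega'}\le K$ for some $\Omega'\subseteq\Omega$. Gaussian elimination then finds a vector $w$ with at most $K$ nonzero entries and $X_{:,\Omega'}^\top w=y_{\Omega'}$. If the neuron is $K$-identifiable on $\Omega'$, this vector is $w^*$, and $w^*$ is the unique solution of (3).*

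Our main result provides such a set $J$ for all the firing samples. Below, $K$ is rounded up to an integer, and if $K\ge P$ we simply keep all links.

**Theorem 1.** *Let $X$ be any matrix and let the neuron be $\rho$-perturbed, with $b$ as in (1). Run Algorithm 2, then (2), then Algorithm 1. This takes $\mathrm{poly}(n)$ time. With probability at least $1-\delta$,*
$$S\subseteq J\quad\text{and}\quad\operatorname{rank}X_{J,\Omega}\le K:=\Psi\Big(\frac{sP}{\rho\delta}\Big)^{3/4}.$$
*On this event, (3) recovers $w^*$ exactly whenever the neuron is $K$-identifiable on $\Omega$.*

If reasonable thresholds are known in advance, Algorithm 2 can be skipped and the bound improves.

**Theorem 2.** *In the same setting, fix thresholds $T_p>0$ that do not depend on $\xi$. Suppose $P^{-1}\sum_p\nu_p/T_p\le\kappa$, and put $\Omega_T=\{p:y_p\ge T_p\}$. Run (2), then Algorithm 1. With probability at least $1-\delta$,*
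$$S\subseteq J\quad\text{and}\quad\operatorname{rank}X_{J,\Omega_T}\le K:=\frac\Psi\delta\Big(\frac s\rho+\sqrt{\frac{s\kappa P}\rho}\Big).$$
*On this event, (3) recovers $w^*$ exactly whenever the neuron is $K$-identifiable on $\Omega_T$.*

If every square submatrix of $X$ is nonsingular, the neuron is $K$-identifiable on any set of more than $K$ samples. Solving $K<\beta P$ for $P$ gives the following.

**Corollary 1.** *Let every square submatrix of $X$ be nonsingular, and let $0<\beta\le1$. Suppose*
$$P\ge\Psi\,\frac{s^3}{\beta^4\rho^3\delta^3}.\tag{4}$$
*Then, except with probability $\delta$, the neuron is recovered whenever $|\Omega|\ge\beta P$. In the setting of Theorem 2, the same holds with $\Omega_T$ in place of $\Omega$ as soon as*
$$P\ge\Psi\,\frac{s(1+\kappa)}{\beta^2\rho\,\delta^2}.\tag{5}$$

For the Gaussian features of [1], the choice $T_p=\|w^0\|_2$ makes $\kappa$ and $\beta$ constants when $\rho\le1/2$. The same is true for the example in Section 1.

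### 4.1 Hidden Layers

Hidden features contain zeros, so they are not in general position. Identifiability can instead be read from the firing patterns.

Let $\ell\ge2$, and fix which links are present in the layers below $\ell$. Call a network input *$K$-connected* if any set of at most $K+1$ firing neurons of layer $\ell-1$ can be joined to the input layer by vertex-disjoint paths through firing neurons. For fully connected layers, it suffices that the input dimension and the number of firing neurons in each of the layers $1,\dots,\ell-2$ exceed $K$.

**Proposition 3.** *Let the inputs be i.i.d. with any density. Let the weights on the lower links lie outside a certain Lebesgue-null set. Fix $w^*$, and suppose that for each $k\in S$,*
$$\mathbb P\{\text{the input is }K\text{-connected, feature }k\text{ fires, and the neuron fires}\}\ge\beta.\tag{6}$$
*If $\beta P\ge8(K+3)\log n$, the neuron is $K$-identifiable on $\Omega$ with probability at least $1-n^{-2}$. For a constant threshold $T$, the same holds on $\Omega_T$ if (6) requires a response of at least $T$.*

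Combining this with the two theorems gives a guarantee for the layers left open in [1].

**Corollary 2.** *Take a network and inputs as in Proposition 3, a $\rho$-perturbed neuron at any depth $\ell\ge 2$, and $P$ satisfying (4). Assume that (6) holds for the realized weights, with $K$ as in Theorem 1. Then the probability that (1) holds and $w^*$ is not recovered is at most $\delta+n^{-2}$. Under the hypotheses of Theorem 2 and the thresholded form of (6), the sample size (5) suffices.*

Depth and conditioning affect these bounds only through $\beta$, $\kappa$ and $b$. Singular values as small as $2^{-\mathrm{poly}(N)}$ still give $\Psi=N^{o(1)}$.

## 5. Discussion and Conclusion

For a perturbed sparse ReLU neuron, algebraic identifiability is enough for efficient recovery. No eigenvalue bound beyond finite precision is needed, and neither are light tails or an activation margin.

The results do not match the Gaussian theory in every respect. The factor $\Psi$ is larger than $\log N$, and we make no claim that it is practical. We do not know whether the power $s^3$ in (4) can be lowered to $s$. The dependence on $1/\delta$ is polynomial, so for a wide layer the useful conclusion is that the expected fraction of unrecovered neurons is small. Without identifiability, the sparse vector of Proposition 2 matches the positive responses but may violate the inequalities. Finally, we treat exact responses, which is the case $\epsilon=0$ of Net-Trim.

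## 6. Appendix: Proofs of the Main Results

We use Ball's cube slicing theorem [4] in the following form. If the $U_k$ are independent and uniform on intervals of length one, then $\sum_kt_kU_k$ has density at most $\sqrt2/\|t\|_2$. Hence
$$z_p\text{ has density at most }\sqrt2/(\rho\nu_p).\tag{7}$$
Samples with $\nu_p=0$ never fire, and we omit them from all sums in which (7) is used.

For a family of laws $\mathbb P_\xi$ indexed by an interval $I$, the *envelope* of a set of outcomes $\mathcal W$ is $\sum_{\omega\in\mathcal W}\sup_{\xi\in I}\mathbb P_\xi(\omega)$.

**Lemma 1.** *(a) Let $\mathbb P_\xi$ be laws on a finite set, continuous and piecewise smooth in $\xi$. Let $F(\xi)=\sum_\omega(\partial_\xi\mathbb P_\xi(\omega))^2/\mathbb P_\xi(\omega)$ be their Fisher information. The envelope of all outcomes is at most $1+\int_I\sqrt F$.*

*(b) Consider a sequence of draws in which, given the past, the log-weight of each option is affine in $\xi$. Let $\mathcal W$ be a finite set of histories, none a prefix of another. Suppose that along each history the squared slopes of the chosen options sum to at most $L^2$. Then the envelope of $\mathcal W$ is at most $1+|I|L$.*

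*Proof.* For (a), bound each supremum by the value at one fixed point plus $\int_I|\partial_\xi\mathbb P_\xi(\omega)|$. Sum over $\omega$ and apply Cauchy–Schwarz.

For (b), delete the options that lead to no member of $\mathcal W$, and renormalize. This can only increase the probabilities of the members, and it yields a law on $\mathcal W$. The derivative of its log-likelihood is the sum of the chosen slopes, each centered conditionally on the past. These terms are martingale differences, so $F\le L^2$. Now apply (a). ∎

### 6.1 Proof of Proposition 1

Since $\|a_i\|_Q^2<1/\gamma_i$, each $\gamma_i$ is doubled $O(b+\log n)$ times. There are at most $5n$ phases, so the running time is polynomial. The matrix $Q$ only decreases during the run.

Call a draw in line 3 *regular* if the chosen log-weight is within $\lambda$ of the largest one. Each draw is irregular with probability at most $2ne^{-\lambda}$. Hence all draws are regular except with probability $n^{-2}$.

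**Step 1. Bounding the rank.** Doubling $\gamma_i$ at most doubles $\tau_i$ and increases no other $\tau_j$. Thus $\tau_i\le2q_i$ throughout, and
$$\operatorname{tr}(I-Q)=\sum_i\tau_i\le2\sum_iq_i.$$
For every $u$ we have $\sum_i\gamma_i\langle a_i,u\rangle_Q^2=u^\top(Q-Q^2)u\le\|u\|_Q^2$. Live links satisfy $q_i\le\tau_i$ after line 1. Line 4 therefore raises $\sum_iq_i$ by at most
$$\Phi\sum_i\gamma_i\|\Pi_Va_i\|_Q^2\le\Phi\dim V.$$

Let $u$ lie in the span of $\{a_i:i\in J\}$, and expand it in a basis chosen from these vectors. By (1), the coefficients have Euclidean norm at most $2^b\|u\|_2$. So $\|u\|_Q\le(2\sqrt N/n)\|u\|_2\le\|u\|_2/2$. It follows that $\operatorname{tr}(I-Q)\ge\frac34\operatorname{rank}X_{J,\Omega'}$. Writing $V_t$ for the final subspace of phase $t$,
$$\operatorname{rank}X_{J,\Omega'}\le\tfrac83\Big(1+\Phi\sum_t\dim V_t\Big).\tag{8}$$

**Step 2. Bounding one phase.** Suppose its draws are regular. Put
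$$A=\sum_{k\in S}\frac{|w_k^0|\,\|a_k\|_Q}\sigma,\qquad D=\frac{\|\tilde y-\Pi_V\tilde y\|_Q^2}{\sigma^2},\qquad \chi=\max_j\frac{|\langle\tilde y,u_j\rangle_Q|}\sigma.$$
Expanding $\tilde y=\sum_kw_k^*a_k$ gives $D\le A\chi$, and initially $D\le A^2$.

A regularly selected link has log-weight at least $\max(\lambda,\chi/2)$. It therefore lowers $D$ by at least $\max(\lambda^2,D^2/4A^2)$. In particular it raises $1/D$ by at least $1/(4A^2)$. After $\lceil A\rceil$ selections we have $D\le4A$, and at most $4A/\lambda^2$ further selections can occur. No selection occurs if $A<2$. Hence
$$\dim V\le3A\,\mathbf 1\{A\ge2\}.$$

If $k$ is live in phase $t$, define its *level* $\alpha_{k,t}$ as $|w_k^0|\|a_k\|_Q/\sigma$, evaluated after the jump and rounded up to a power of two. Otherwise put $\alpha_{k,t}=0$. Links of level at most $1/n$, including those that are not live, contribute at most 1 to $A$ in total. Therefore
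$$\dim V_t\le6\sum_{k\in S}\alpha_{k,t}\mathbf 1\{\alpha_{k,t}>1/n\}.\tag{9}$$

**Step 3. Bounding the probability of a high level.** Fix $k$ and the other weights. Write $\xi=\xi_k$ and $\alpha_t=\alpha_{k,t}$, and write $v_t$ for the value of $v_k$ in phase $t$. Let $\Lambda$ be the power of two in $[n,2n)$. Let $\mathcal E$ be the event that some jump gives $\alpha_t>\Lambda$, all earlier draws being regular. We claim
$$\int_0^1\mathbb P_\xi(\mathcal E)\,d\xi\le\Psi/\Lambda.\tag{10}$$

We stop the run at the first such jump and treat all jumps above $\Lambda$ as one outcome. Only initial segments of such runs are considered in this step. They have four properties.

*(i) Slopes.* The state of the algorithm is a function of the history of draws. Given the history, the log-weight of $(j,\pm)$ is affine in $\xi$, with slope $\pm w_k^0\langle a_k,u_j\rangle_Q/\sigma$. Jumps and "stop" have slope zero. The $u_j$ chosen in a phase are $Q$-orthonormal, so the squared slopes in phase $t$ sum to at most $\alpha_t^2v_t$.

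*(ii) Budget.* Link $k$ is live at the last jump, so $q_k\le\tau_k<1$ at that time. Hence $\prod_t(1+\Phi v_t)<n$ over the completed phases. Call a phase *loud* if $v_t>\zeta^{-2}$, and *quiet* otherwise. There are at most $\log n/(2\log\zeta)$ loud phases. For quiet phases, concavity gives $\log(1+\Phi v_t)\ge\zeta^2v_t$. Thus
$$\sum_{\text{quiet}}v_t\le\zeta^{-2}\log n\le1.$$

*(iii) Localization.* A regular "stop" implies $|\langle\tilde y,u_k\rangle_Q|/\sigma\le3\lambda$. In a quiet phase, the affine function inside the absolute value has slope of magnitude at least $\frac12\alpha_t\sqrt{1-v_t}\ge\alpha_t/4$. So $\xi$ lies in an interval of length $24\lambda/\alpha_t$ determined by the history.

*(iv) Jumps.* We have $\alpha_t=2^d\alpha_t^-$, where $\alpha_t^-$ is known before the jump, $\alpha_t^-\le\alpha_{t-1}$ and $\alpha_1^-\le1$. Call $\max(1,\alpha_1,\dots,\alpha_t)$ the *record*, and assign it the value $2\Lambda$ once $\Lambda$ is exceeded. Given that a jump breaks a record $M'$, it produces the record $M''$ with probability at most $2M'/M''$. This probability does not otherwise depend on the history or on $\xi$.

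Divide the run into *blocks*. A block that starts with record $M$ ends with the first phase that is loud, has level above $\zeta M$, or has level above $\Lambda$. By (ii), the number of blocks is at most
$$\frac{\log n}{2\log\zeta}+\frac{\log\Lambda}{\log\zeta}+1\le B.$$

Let a history $\omega$ be empty or end a block, with record $M\le\Lambda$. Let $\mathcal E_j$ be the event that the later draws are regular and $\Lambda$ is exceeded in the $j$-th block after $\omega$. We show by induction on $j$ that, for some $H=O(\log^4n)$,
$$\int_I\mathbb P_\xi(\mathcal E_j\mid\omega)\,d\xi\le H^j/\Lambda\qquad\text{for every interval }I\subseteq[0,1]\text{ with }|I|\le1/M.\tag{11}$$

Fix the records $M'$ and $M''$ just before and just after the last phase of the next block. There are $O(\log^2n)$ choices. Split that block as $\omega_1\omega_2$, where $\omega_1$ ends with the quiet phase that first attains $M'$. If $M'=M$, let $\omega_1$ be empty.

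The phases in $\omega_1$ are quiet and have level at most $\zeta M$. By (i) and (ii), their squared slopes sum to at most $M^2\log n$. By Lemma 1(b), the possible $\omega_1$ have envelope at most $1+\sqrt{\log n}$ on $I$.

Given $\omega_1$, property (iii) confines $\xi$ to an interval of length $24\lambda/M'$. If $\omega_1$ is empty, $I$ itself serves. Cut this interval into at most $25\lambda M''/M'$ pieces $I''$ of length at most $1/M''$. On each piece the possible $\omega_2$ have envelope at most $8M'/M''$, as follows.

- If $M''=M'$, the squared slopes along $\omega_2$ sum to at most $2M'^2$. Lemma 1(b) gives the bound $1+\sqrt2$.
- If $M''>M'$, first follow $\omega_2$ up to the event that a jump breaks the record $M'$. The squared slopes sum to at most $M'^2$, so this part has envelope at most 2. Landing on $M''$ contributes a factor $2M'/M''$ by (iv). The rest of that phase has squared slopes summing to at most $M''^2$, so it has envelope at most 2.

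The remaining integral over $I''$ is at most $H^{j-1}/\Lambda$. For $j>1$ this is the induction hypothesis, and for $j=1$ it holds because $M''=2\Lambda$. Multiplying the factors proves (11) with
$$H=O(\log^2n)\,(1+\sqrt{\log n})\cdot200\lambda.$$
Summing (11) over $j\le B$, with $\omega$ empty, gives (10).

**Step 4. Defining the charges.** Consider the phases $t$ before which all draws were regular and all levels of $k$ were at most $\Lambda$. Define
$$Z_k=\min\Big\{n,\ \Lambda\mathbf 1_{\mathcal E}+\sum_t\alpha_t\mathbf 1\{1/n<\alpha_t\le\Lambda\}\Big\},$$
where the sum is over these phases.

Given the past, each power of two in $(1/n,\Lambda]$ contributes at most $\alpha_t^-$ to the expectation of the $t$-th term. There are at most $3\log_2n$ such powers. The conditional probability that $\alpha_t>\Lambda$ is exactly $\alpha_t^-/\Lambda$. Summing over $t$,
$$\mathbb E_\xi Z_k\le(1+3\log_2n)\,\Lambda\,\mathbb P_\xi(\mathcal E).$$
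Together with (10), this proves (b).

For (a), suppose all draws are regular and $\sum_kZ_k<n$. Then no level exceeds $\Lambda$, even at the final jump. A live $k\in S$ therefore has
$$\|a_k\|_Q\le2n\cdot4^{-b}n^{-2}\cdot2^b=2^{1-b}/n.$$
Links that are not live also lie in $J$, so $S\subseteq J$. The rank bound follows from (8) and (9). ∎

### 6.2 Proof of Proposition 2

Choose a basis among the rows of $X_{J,\Omega'}$ and express $y_{\Omega'}$ in it. This gives a vector with at most $K$ nonzero entries.

Now assume identifiability and let $k\in S$. The other rows in $J$ have a basis of size at most $K$, so row $k$ is not in their span. Every basis therefore contains $S$, and the vector just found is $w^*$. For the same reason, every feasible point of (3) agrees with $w^*$ on $S$. Any feasible point other than $w^*$ has strictly larger $\ell_1$ norm. ∎

### 6.3 Proof of Theorem 2

Fix all weights except the $k$-th. Let $I$ be an interval of values of $\xi_k$ on which the thresholds are constant, and on which $y_p=0$ whenever $T_p=0$. On $(1/2,1)$ we have $\phi'^2=4\pi^2\phi(1-\phi)$. The set $\Omega'$ drawn in (2) therefore has Fisher information
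$$F_k=4\pi^2\sum_p\Big(\frac{g_{k,p}}{T_p}\Big)^2\mathbf 1\{T_p/2<z_p<T_p\}.$$
Bound the probability of each $\Omega'$ by its supremum over $I$, and apply Proposition 1(b) to that $\Omega'$. Lemma 1(a) then gives
$$\int_I\mathbb E[Z_k\mid\xi]\,d\xi_k\le\Psi\Big(1+\int_I\sqrt{F_k}\,d\xi_k\Big).\tag{12}$$

Take $I=[1-\rho,1]$ and average over the other weights. This gives $\mathbb EZ_k\le\Psi(1/\rho+\mathbb E\sqrt{F_k})$. By (7),
$$\sum_k\mathbb EF_k\le4\pi^2\sum_p\frac{\nu_p^2}{T_p^2}\cdot\frac{T_p}2\cdot\frac{\sqrt2}{\rho\nu_p}\le\frac{28\kappa P}\rho.$$
By Cauchy–Schwarz, $\sum_k\mathbb EZ_k\le\Psi\big(s/\rho+\sqrt{s\kappa P/\rho}\big)$.

We may assume $K<P\le n$, which implies $n^{-2}\le\delta/2$. Markov's inequality, Proposition 1(a) and the inclusion $\Omega_T\subseteq\Omega'$ give the claims about $J$. Proposition 2 gives exact recovery. ∎

### 6.4 Proof of Theorem 1

We may assume $K<P$. Then $\eta<1$ and $s/(\rho\delta)\le P^{1/3}$. In particular, $P_0$ and $1/\theta$ are polynomial in $n$, and so is the running time.

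**Step 1. The pilot samples.** For $k\in S$, call $e_k=(k,\lceil\log_2|w_k^0|\rceil)$ a *true item*. It satisfies $g_{k,p}\le m_{e_k,p}\le2g_{k,p}$.

Let $G_1$ be the event that the sum of $\min(1,4\theta\nu_p/|z_p|)$ over the pilot samples is less than 1. On $G_1$ every true item survives. By (7) and $|z_p|\le\sqrt s\,\nu_p$, each term has expectation $O(\theta\rho^{-1}\log(s/\theta))$. For small $c_0$, Markov's inequality gives $\mathbb P(G_1^c)\le\delta/4$.

Let $G_2$ be the event that every surviving item satisfies
$$\sum_{p\in\Omega}\min(1,\theta m_{e,p}/\hat y_p)\le fP.\tag{13}$$
Condition on $\xi$. Since $e^{-t}\le1-t/2$ on $[0,1]$, an item that violates (13) survives with probability at most $\exp(1-fP_0/2)$. There are at most $3n^2$ items, so $\mathbb P(G_2^c)\le n^{-2}$.

**Step 2. Bounding the number of lost samples.** The definition of $r_p$ gives $\sum_ec_eh_{e,p}\le1$. Since $\Phi^h\le1+\Phi h$ on $[0,1]$, a promotion raises the total weight by at most $\Phi$. No weight can therefore exceed $1+\Phi n^4$. Hence in every run, every surviving item satisfies
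$$\sum_{\text{promotions}}h_{e,p}\le B.\tag{14}$$

Let $G_3$ be the event that every promotion has $y_p>r_p$ and every sample is drawn more than $sB$ times. The first part fails with probability at most $n^4e^{1-\lambda}$. By a Chernoff bound, the second fails with probability at most $ne^{-n^3/8}$. So $\mathbb P(G_3^c)\le n^{-2}$.

Work on $G=G_1\cap G_2\cap G_3$. Since $y_p\le\sum_km_{e_k,p}$, each promotion has $\sum_kh_{e_k,p}\ge1$. By (14), there are at most $sB$ promotions. A sample that ends with $y_p>\lambda r_p$ would have caused a promotion every time it was drawn, because $r_p$ never decreases. The final scales therefore satisfy
$$y_p\le\lambda r_p\quad\text{for all }p.\tag{15}$$

If $0<y_p<T_p$, then $r_p>\hat y_p/\theta$, and so $\sum_ec_e\min(1,\theta m_{e,p}/\hat y_p)>1$. The total weight is at most $1+\Phi sB$. Summing over such $p$ and using (13),
$$|\Omega\setminus\Omega'|\le(1+\Phi sB)fP=\eta P.\tag{16}$$

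**Step 3. Counting the outcomes along one weight.** Fix $k$ and the other weights, and let $\xi_k$ range over $[1-\rho,1]$. We cut this segment into *cells* on which the thresholds are constant.

First cut wherever a pilot value $z_p$ crosses zero or a power of two in $[2\theta\nu_p,\sqrt s\,\nu_p]$. Keep only the pieces that contain a point where $G_1$ holds. On each of them the pilot samples have constant firing status and constant $\hat y_p$. The surviving items are thus constant on the piece, and they include $e_k$.

If $g_{k,p}>0$, the density of $z_p$ at a given value equals $1/(\rho g_{k,p})$ times the probability, over the other weights, that $z_p$ crosses that value along the segment. By (7), this probability is at most $\sqrt2g_{k,p}/\nu_p$. Each pilot sample has $O(\log n)$ cutting values, and $\sum_kg_{k,p}\le\sqrt s\,\nu_p$. The expected number of pieces, summed over $k$, is therefore
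$$s+O(\sqrt s\,P_0\log n)=O(\sqrt s\,P_0\log n).\tag{17}$$

Now fix one piece and consider line 3 of Algorithm 2. Call an iteration *sharp* if the drawn sample has $h_{e_k,p}=1$, and *soft* otherwise. In a soft iteration, $\pi_p$ varies along the segment by a factor of at most $\exp(h_{e_k,p})$.

Define a modified process in which soft iterations use the minimum of $\pi_p$ over the segment. Omitting a promotion becomes no less likely, and (14) controls the total effect on the promotions made. So, for each $\xi_k$, every sequence of samples and promotion decisions is at most $e^B$ times as likely in the true process as in the modified one.

Run the modified process for all $\xi_k$ at once with common coins. A coin is a pair $(p,U)$ with $U$ uniform on $[0,1]$, and a promotion occurs if $U$ is below its probability. Soft iterations never separate values of $\xi_k$ that share a history. In a sharp iteration, the values that cause a promotion form an initial or a final part of the segment, because $y_p$ is monotone in $\xi_k$.

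Follow an interval of values with a common history, and call it a *branch*. Call an iteration a *hit* if it is sharp and causes a promotion somewhere on the branch. At a hit, the promoted part becomes a child branch and the rest continues. By (14), there are at most $B$ generations of children.

We bound the expected number of children of a branch. Consider first the samples for which $y_p$ is nondecreasing in $\xi_k$. Let $\mu_t$ be the conditional probability that the $t$-th iteration of the branch is a hit by such a sample.

A coin that is not a hit now cannot become one later, since the scales only grow and the branch only shrinks. Moreover, the promotion sets of these coins are nested. Take two independent coins. By symmetry, with probability at least $\mu_t^2/2$ both are such hits and the promotion set of the first contains that of the second. After the first is used, the second is no longer a hit. Hence
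$$\mathbb E[\mu_{t+1}\mid\text{past}]\le\mu_t-\mu_t^2/2.$$
Jensen's inequality and induction give $\mathbb E\mu_t\le2/(t+1)$. The other samples are treated in the same way.

A branch thus has at most $4\log(n^4+1)\le17\log n$ children in expectation, conditionally on its creation. Each piece splits into at most $(18\log n)^B\le\Psi$ cells in expectation. Let $C_k$ be the total number of cells. By (17),
$$\sum_k\mathbb EC_k\le\Psi\sqrt s\,P_0.\tag{18}$$

**Step 4. Bounding the charges.** The event $G$ implies $G_1$ and (15). At the cost of a factor $e^B$, we may therefore bound $\mathbb E[Z_k\mathbf 1_G]$ in the modified process, integrating only over the part of each cell where (15) holds. That part is an interval, because each $y_p$ is monotone in $\xi_k$.

Remove length $1/n$ from both ends of each such interval. Since $Z_k\le n$, the removed parts contribute at most $2C_k$ to the integral. Apply (12) to what remains.

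Consider a point whose distance from the nearer end of its untrimmed interval lies in $[u,2u)$, where $u\in\{1/n,2/n,4/n,\dots\}$. Let sample $p$ contribute to $F_k$ at this point, so that $0<z_p<T_p$. Moving a distance $u$ in the direction of increasing $z_p$ preserves (15). Hence $ug_{k,p}\le\lambda r_p=\lambda T_p/\theta$, and
$$F_k\le F_{k,u}:=4\pi^2\sum_p\min\Big(\frac{g_{k,p}}{|z_p|},\frac\lambda{\theta u}\Big)^2.$$
The right side does not depend on the cell or on the learned thresholds.

We have $\int_{\mathbb R}\min(g/|z|,a)^2dz=4ga$. Combining this with (7),
$$\sum_k\mathbb E\int_{1-\rho}^1F_{k,u}\,d\xi_k=O\Big(\sum_p\sum_k\frac{g_{k,p}}{\nu_p}\cdot\frac\lambda{\theta u}\Big)=O\Big(\frac{\sqrt s\,P\lambda}{\theta u}\Big).$$
The points belonging to a given $u$ have total length at most $2uC_k$. Apply Cauchy–Schwarz jointly to the integral, the expectation and the sum over $k$. With (18), these points contribute at most $\Psi\sqrt{sP_0P/\theta}$ to $\sum_k\mathbb E\int\sqrt{F_k}$.

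There are $O(\log n)$ values of $u$, and $\xi_k$ has density $1/\rho$. Using $P_0\le\Psi s/\eta$ and the definitions of $\theta$ and $\eta$, we obtain
$$\sum_k\mathbb E[Z_k\mathbf 1_G]\le\frac\Psi\rho\Big(\sqrt s\,P_0+\sqrt{\frac{sP_0P}\theta}\Big)\le\Psi\,\frac{s^{3/2}\sqrt P}{\eta\,\rho^{3/2}\delta^{1/2}}=\Psi\,\delta\,\eta P.$$

By Markov's inequality, the probability that $G$ holds and $\sum_kZ_k>\Psi\eta P$ is at most $\delta/4$. This threshold is below $n$, provided the constant in the definition of $K$ is large enough. Proposition 1(a) and (16) now give $S\subseteq J$ and
$$\operatorname{rank}X_{J,\Omega}\le\operatorname{rank}X_{J,\Omega'}+\eta P\le\Psi\eta P=\Psi\Big(\frac{sP}{\rho\delta}\Big)^{3/4}.$$
The total failure probability is at most $\delta/2+3n^{-2}\le\delta$. Proposition 2 gives exact recovery. ∎

### 6.5 Proof of Proposition 3

Let $x$ denote the feature vector of a random input. On the set of inputs with a given firing pattern, $x$ is a linear function of the input. Its coefficients are polynomials in the lower weights.

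Suppose the pattern is $K$-connected, and take at most $K+1$ firing features. Giving weight one to their disjoint paths, and zero to all other links, makes the corresponding linear functions independent. Some maximal minor of their coefficient matrix is therefore a nonzero polynomial. We exclude the zero sets of these finitely many polynomials.

It now follows from (6) that
$$\mathbb P\{v^\top x\ne0\text{ and the neuron fires}\}\ge\beta$$
for every fixed $v$ with at most $K+1$ nonzero entries and $v_k\ne0$ for some $k\in S$. Indeed, on each region counted in (6), $v^\top x$ is a nonzero linear function of an input that has a density.

Fix $k\in S$ and a set $R$ of $\min(K,N-1)$ other features. Reveal the samples one at a time, and track the span of the firing samples restricted to the coordinates $R\cup\{k\}$. As long as row $k$ lies in the span of the rows $R$, some $v$ with $v_k=1$ is orthogonal to the tracked span. The next sample then enlarges that span with probability at least $\beta$.

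After $K+1$ enlargements no such $v$ remains. The failure probability for the pair $(k,R)$ is thus at most
$$\mathbb P\{\mathrm{Bin}(P,\beta)\le K\}\le e^{-\beta P/8}\le n^{-K-3}.$$
There are at most $n^{K+1}$ pairs. The argument for $\Omega_T$ is identical. ∎

## References

[1] A. Aghasi, A. Abdi, N. Nguyen and J. Romberg. Net-Trim: Convex pruning of deep neural networks with performance guarantee. NIPS, 2017. arXiv:1611.05162.

[2] A. Aghasi, A. Abdi and J. Romberg. Fast convex pruning of deep neural networks. *SIAM J. Math. Data Sci.*, 2020. arXiv:1806.06457.

[3] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. STOC, 2003.

[4] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97, 1986.

[5] G. Chandrasekaran, R. Meka and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

[6] J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120, 2026.

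[7] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.

[8] C. Daskalakis, D. Rohatgi and M. Zampetakis. Truncated linear regression in high dimensions. NeurIPS, 2020.

[9] R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.* 5, 1996.

[10] I. Diakonikolas, J. Park and C. Tzamos. ReLU regression with Massart noise. NeurIPS, 2021.

[11] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS, 2015.

[12] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.

[13] D. Foster, H. Karloff and J. Thaler. Variable selection is hard. COLT, 2015.

[14] I. Issa, A. Wagner and S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory* 66, 2020.

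[15] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. COLT, 2024. arXiv:2402.15409.

[16] H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2, 1988.

[18] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[19] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[20] D. Wipf and B. Rao. Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Process.* 52, 2004.
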